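# Regularization of Nonconvex Sweeping Process with Diffusion: Existence and Nonexistence in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inclusion $\partial_tu-\Delta u\in-N_{C(t)}(u)$ for mappings from a closed Riemannian manifold $M$ into a separable Hilbert space $H$, where the sets $C(t)$ are uniformly prox-regular and move in a Lipschitzian way. It contains both the nonconvex sweeping process and the harmonic map heat flow. We prove that it is solvable for all such sets and all admissible data of finite energy if and only if $\dim M\leqslant2$ or $\dim H<\infty$. For data of small mean oscillation, the Moreau–Yosida regularization converges on a short interval, in all dimensions and without compactness. When $\dim M\geqslant3$ and $\dim H=\infty$, we construct a fixed paraboloid and a bounded datum, smooth off one point, for which no weak solution exists on any time interval.

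**Keywords** Sweeping process · Prox-regular set · Regularization · Harmonic map heat flow · Hilbert manifold · Nonexistence

**Mathematics Subject Classifications (2020)** Primary 35R70 · 58E20 · Secondary 49J52 · 34G25

## 1 Introduction

Our subject is the parabolic differential inclusion

$$(E)\begin{cases}\partial_tu-\Delta u\in-N_{C(t)}(u)&\text{on }]0,T[\times M,\\ u(0,\cdot)=a.\end{cases}$$

Here $M$ is a compact connected Riemannian manifold without boundary, of dimension $m\geqslant1$. Each $C(t)$ is a closed subset of a separable real Hilbert space $H$, and $N_{C(t)}$ is its Mordukhovich normal cone. The datum $a$ has finite Dirichlet energy and takes its values in $C(0)$.

For mappings independent of $x\in M$, (E) is the sweeping process of Moreau [15, 16]. Thibault [23] treated prox-regular sets moving in a Lipschitzian way. He proved that the solutions of $\dot u_\lambda=-(1/2\lambda)\nabla d^2_{C(t)}(u_\lambda)$ exist on a common interval and converge there to the solution of the sweeping process. His theorem needs no compactness, because prox-regularity makes $(u_\lambda)$ a Cauchy family. Further developments are in [17, 20], and sets which are not prox-regular are treated in [10] under compactness assumptions.

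For a fixed compact smooth submanifold of $\mathbb R^n$, (E) is the harmonic map heat flow. Global weak solutions were constructed by Struwe [21] for $m=2$. Chen and Struwe [4] obtained them for every $m$ by penalizing with the same squared distance, and targets with boundary are studied in [3]. For targets of nonpositive curvature in the CAT(0) sense, Mayer [14] obtained the flow without any compactness. Its Lipschitz regularity was recently proved in [13, 26].

This raises the question whether prox-regularity alone guarantees existence in the presence of diffusion. The abstract theory does not answer it, since the mappings with values in a nonconvex set do not form a uniformly prox-regular subset of $L^2(M;H)$. We show that the answer is positive exactly when $m\leqslant2$ or $\dim H<\infty$.

The main point is the negative part. It holds for a motionless paraboloid and excludes all weak solutions, with no energy inequality or partial regularity assumed. Thus the existence theorem of Chen and Struwe fails for Hilbert manifolds of bounded curvature. In the classical counterexamples to Peano's theorem [7, 25], the cause is a vector field which is merely continuous. Here the constraint is quadratic, and the cause is the continuous spectrum of the quadratic form. The construction was suggested by condensation in the spherical model of Berlin and Kac [1].

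The positive part builds on known methods. Lemma 3.1 and the Cauchy estimate below are parabolic versions of Lemmas 3.2 and 3.4 of [23]. Small mean oscillation was used for compact smooth targets in [11, 24], and our division by a supersolution is in the spirit of [9]. The continuation argument for $m\leqslant2$ follows [21]. For ball-compact sets we follow [4, 22], checking that the one-sided estimates given by prox-regularity suffice, even for moving sets.

## 2 Preliminaries and Statement of the Main Result

Pointwise norms are denoted by $|\cdot|$ and Lebesgue norms by $\|\cdot\|_p$. We write $\mathrm{Av}_Eh$ for the mean value of $h$ over $E$, and we put
$$M_T:=\,]0,T[\times M,\qquad \square:=\partial_t-\Delta .$$
We fix $\kappa\geqslant0$ with $\mathrm{Ric}_M\geqslant-\kappa$.

Let $0<\rho<\infty$. A closed set $S\subset H$ is *$\rho$-prox-regular* (see [18]) if and only if
$$\langle\zeta,y'-y\rangle\leqslant\frac{|\zeta|}{2\rho}|y'-y|^2\quad\text{for all }y,y'\in S,\ \zeta\in N_S(y).\tag{2.1}$$
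In that case $\mathrm{proj}_S$ is well defined on $\{d_S<\rho\}$ and 2-Lipschitzian on $\{d_S\leqslant\rho/2\}$. On the first of these sets,
$$\nabla(d_S^2/2)(y)=y-\mathrm{proj}_S(y)\in N_S(\mathrm{proj}_S(y)).$$

We need a variant of [2, Theorem 3.1]. If $0<d_S(y)\leqslant\rho/2$ and $n=\nabla d_S(y)$, then
$$\langle n,y'-y\rangle\leqslant d_S(y')-d_S(y)+\rho^{-1}|y'-y|^2\quad\text{for all }y'\in H.\tag{2.2}$$
Indeed, put $r=\rho-d_S(y)$. By (2.1), the open ball with center $y+rn$ and radius $\rho$ misses $S$. Hence
$$d_S(y')\geqslant\rho-|y'-y-rn|\geqslant\rho-\frac{r^2+|y'-y-rn|^2}{2r},$$
and (2.2) follows by expanding the square.

Our assumption on the moving set is the following.

**(A)** *The sets $C(t)$, $t\in[0,T]$, are nonempty, closed and $\rho$-prox-regular, and $|d_{C(t)}(y)-d_{C(s)}(y)|\leqslant\gamma|t-s|$ for all $y\in H$ and $s,t\in[0,T]$.*

A datum $a$ is *admissible* if $a\in W^{1,2}(M;H)$ and $a(x)\in C(0)$ a.e. A (weak) *solution* of (E) is a mapping $u\in W^{1,2}(M_T;H)$ such that $u(0)=a$, the distribution $\square u$ belongs to $L^1(M_T;H)$, and
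$$u(t,x)\in C(t),\qquad\square u(t,x)\in-N_{C(t)}(u(t,x))\quad\text{a.e. in }M_T.$$
For a fixed smooth submanifold with bounded second fundamental form, every $W^{1,2}$ weak solution of the harmonic map heat flow is a solution in this sense.

Let $P_t$ be the heat semigroup of $M$ and put $\mathcal G\phi(t):=\int_0^tP_{t-s}\phi(s)\,ds$. We use freely the two-sided Gaussian bounds for the heat kernel [12], together with three elementary facts.

**(P1)** If $h\in\mathcal C([0,T];L^1(M))$ and $\square h\leqslant\phi\in L^1(M_T)$, then $h(t)\leqslant P_th(0)+\mathcal G\phi(t)$. If $\square h=\phi$, equality holds, also for $H$-valued $h$.

**(P2)** Let $q\in W^{1,2}(M_T;H)$ with $\square q\in L^1$. Then
$$\iint\langle\partial_tq,\varphi\rangle+\langle\nabla q,\nabla\varphi\rangle=\iint\langle\square q,\varphi\rangle$$
for every bounded $\varphi\in L^2(0,T;W^{1,2}(M;H))$, as one sees by mollifying $\varphi$. In particular, if $q$ is bounded, then $\square|q|^2=2\langle q,\square q\rangle-2|\nabla q|^2$.

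**(P3)** Let $0\leqslant\phi\in L^1(M_T)$ and $c\geqslant 0$. If $\mathcal G\phi\leqslant c$ a.e. on $\{\phi>0\}$, then $\mathcal G\phi\leqslant c$ a.e. To see this, test the equation of $h_k=\mathcal G\min(\phi,k)$ with $(h_k-c)^+$ and let $k\to\infty$.

Mean oscillation is measured by the seminorm
$$[a]_\theta:=\sup_{0<t\leqslant\theta}\big\|P_t|a|^2-|P_ta|^2\big\|_\infty^{1/2}.$$
The estimate $|\nabla P_ta|^2\leqslant\exp(2\kappa t)P_t|\nabla a|^2$ gives
$$P_t|a|^2-|P_ta|^2=2\,\mathcal G\big(|\nabla P_\cdot a|^2\big)(t)\leqslant2t\exp(2\kappa t)P_t|\nabla a|^2.\tag{2.3}$$

Fix a smooth nondecreasing function $f$ on $[0,\infty[$ which equals $s^2/2$ on $[0,\rho/8]$ and is constant on $[\rho/4,\infty[$. Put $F_t:=f\circ d_{C(t)}$. The mapping $\nabla F_t(y)$ is measurable in $t$, and it is bounded and Lipschitzian in $y$, uniformly in $t$. So for each $\lambda>0$ the regularized equation
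$$(E_\lambda)\qquad\square u_\lambda=-\lambda^{-1}\nabla F_t(u_\lambda),\qquad u_\lambda(0)=a$$
has a unique solution in $W^{1,2}(0,T;L^2)\cap L^2(0,T;W^{2,2})$. The right side is bounded, so $u_\lambda$ and $\nabla u_\lambda$ are continuous for $t>0$. It also lies in $L^2(0,T;W^{1,2})$, so $\nabla^3u_\lambda$ and $\partial_t\nabla u_\lambda$ are locally square integrable for $t>0$.

**Theorem 2.1** *Given $M$ and $H$, the inclusion (E) has a solution for every moving set satisfying (A) and every admissible datum if and only if $m\leqslant2$ or $\dim H<\infty$. More precisely, the following hold, where in (a)–(c) we assume (A) and take $a$ admissible.*

(a) *Let $\theta\in]0,T]$ satisfy $\gamma\theta\leqslant\rho/100$ and $[a]_\theta\leqslant\rho/100$. Then, on $M_\theta$, every $u_\lambda$ solves $\square u_\lambda=-(1/2\lambda)\nabla d^2_{C(t)}(u_\lambda)$. As $\lambda\downarrow0$, the whole family converges in $\mathcal C([0,\theta];L^2)$ to a solution $u$ of (E) on $[0,\theta]$, and*
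$$|\nabla u|^2\leqslant2\exp(2\kappa t)P_t|\nabla a|^2,\qquad|\square u|\leqslant\Theta:=\gamma+\frac{16}\rho\exp(2\kappa t)P_t|\nabla a|^2.\tag{2.4}$$
*This is the only solution on $[0,\theta]$ with $\mathcal G|\square u|\leqslant\rho/2$. If $a$ is Lipschitzian, then $\|u_\lambda-u\|_\infty=O(\sqrt\lambda)$ on $M_\theta$.*

(b) *If $m\leqslant2$, then (E) has a solution on $[0,T]$ for which $\nabla u$ and $\square u$ are locally bounded outside finitely many times.*

(c) *Let $m\geqslant3$. If $\lambda_n\downarrow0$ and $u_{\lambda_n}\to u$ strongly in $L^2(M_T;H)$, then $u$ solves (E). Moreover, $\nabla u$ and $\square u$ are locally bounded outside a relatively closed set $\Sigma\subset M_T$ whose time slices have finite $(m-2)$-dimensional Hausdorff measure. Such a sequence exists if each $C(t)$ has compact intersections with closed balls, in particular if $\dim H<\infty$.*

(d) *Let $m\geqslant3$ and $\dim H=\infty$. There are a 1-prox-regular set $S\subset H$, which is the graph of a continuous quadratic form, and an admissible datum $a$ such that (E) with $C(t)\equiv S$ has no solution for any $T>0$. The datum is bounded and smooth off one point, and its energy can be taken arbitrarily small.*

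For constant $a$, assertion (a) is the regularization theorem of [23], with its bound $|\dot u|\leqslant\gamma$, on a shorter interval. By (c), in example (d) no sequence $u_{\lambda_n}$ with $\lambda_n\downarrow0$ converges strongly. We do not claim uniqueness in (b) or (c).

The proof is given in the next two sections through a sequence of lemmas.

## 3 Proof of the Existence Assertions

In this section $c$ denotes constants independent of $\lambda$. Choose a smooth concave function $\chi$ on $[0,\infty[$ such that $\chi(s)=s$ on $[0,\rho/4]$, $\chi'$ has compact support in $[0,\rho/2[$, and $|\chi''|\leqslant6/\rho$. Put $K:=8/\rho$. For $u=u_\lambda$ define
$$d:=d_{C(t)}(u),\qquad\delta:=\chi(d),\qquad R:=|\square u|=\frac{f'(d)}\lambda,\qquad e:=\frac12|\nabla u|^2+\frac{f(d)}\lambda+\gamma\delta .$$
We restore the index $\lambda$ when it is needed.

**Lemma 3.1** *In the sense of distributions on $M_T$,*
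$$\square\delta+R\leqslant\gamma+K|\nabla u|^2,\tag{3.1}$$
$$\square|\nabla u|^2+2|\nabla^2u|^2\leqslant\big(2\kappa+4R/\rho+2\lambda^{-1}f''(d)^-\big)|\nabla u|^2,\tag{3.2}$$
$$\square e\leqslant c(1+e^2).\tag{3.3}$$

*Proof* On the open set $\{0<d<\rho/2\}$, the mapping $n:=\nabla d_{C(t)}(u)$ is locally Lipschitzian in $x$, and $\square u=-Rn$. Adding two copies of (2.2) gives $\langle\nabla n,\nabla u\rangle\geqslant-(2/\rho)|\nabla u|^2$. By (A) and the chain rule,
$$\partial_td\leqslant\gamma+\langle n,\partial_tu\rangle,\qquad\Delta d=\langle n,\Delta u\rangle+\langle\nabla n,\nabla u\rangle .$$
Thus $\square d\leqslant\gamma-R+(2/\rho)|\nabla u|^2$ on this set. Since $\chi'(d)R=R$, we obtain (3.1) on $\{d>0\}$.

Now compose $\delta$ with smooth convex functions which vanish near $0$ and whose derivatives increase to $1$ on $]0,\infty[$. In the limit we get (3.1) on $M_T$, because $R=0$ on $\{d=0\}$.

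On $\{0<d<\rho/2\}$ we also have
$$\langle\nabla(f'(d)n),\nabla u\rangle\geqslant-\big(f''(d)^-+2f'(d)/\rho\big)|\nabla u|^2.$$
Elsewhere $\nabla F_t(u)$ vanishes, hence so does its spatial derivative a.e. Bochner's formula then gives (3.2).

Finally, $f(d)=f(\delta)$, so multiplying (3.1) by $R=f'(\delta)/\lambda$ yields
$$\square(f(d)/\lambda)\leqslant R\big(\gamma+K|\nabla u|^2-R\big)+\lambda^{-1}f''(d)^-|\nabla u|^2 .$$
We add this to half of (3.2) and to $\gamma$ times (3.1). The terms linear in $R$ are absorbed by $-R^2$, and $(f'')^-\leqslant cf$. This gives (3.3). □

**Lemma 3.2** *For every smooth positive function $\Psi(t,x)$, with $Z:=\nabla\log\Psi$,*
$$\frac d{dt}\int e\Psi+\int|\partial_tu+\nabla_Zu|^2\Psi\leqslant\int e\,(\partial_t+\Delta)\Psi-\int\Psi\,\nabla^2\log\Psi(\nabla u,\nabla u)+\int(\gamma^2+2K\gamma e)\Psi .\tag{3.4}$$
*In particular, with $c_0:=\gamma\,\mathrm{vol}(M)/2K$ and $\mathcal E(v):=\frac12\|\nabla v\|_2^2+c_0$,*
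$$c_0+\int e(t)+\int_0^t\|\partial_tu\|_2^2\leqslant\exp(2K\gamma t)\,\mathcal E(a),\qquad\iint_{M_T}R\leqslant c.\tag{3.5}$$

*Proof* Put $e_0:=e-\gamma\delta$. Multiply $(E_\lambda)$ by $\Psi\partial_tu$ and then by $\Psi\nabla_Zu$. This gives
$$\frac d{dt}\int e_0\Psi\leqslant\int e_0\partial_t\Psi-\Psi|\partial_tu|^2-\Psi\langle\partial_tu,\nabla_Zu\rangle+\gamma R\Psi,$$
$$0=\int e_0\Delta\Psi-\nabla^2\Psi(\nabla u,\nabla u)-\Psi\langle\partial_tu,\nabla_Zu\rangle .$$
Add these two relations to (3.1) tested with $\gamma\Psi$. The terms in $R$ cancel, and completing the square gives (3.4). The first part of (3.5) follows from $\Psi=1$ and Gronwall's lemma. The second follows by integrating (3.1). □

The next lemma identifies limits wherever the penalization stays bounded.

**Lemma 3.3** *Let $\lambda_n\downarrow0$ and $u_n:=u_{\lambda_n}\to u$ in $L^2(M_T;H)$. Then $u\in W^{1,2}(M_T;H)$ and $u(0)=a$. For every $t$ we have $u(t,\cdot)\in C(t)$ a.e. and*
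$$\mathcal E(u(t))+\int_0^t\|\partial_tu\|_2^2\leqslant\exp(2K\gamma t)\,\mathcal E(a).\tag{3.6}$$
*If $(R_{\lambda_n})$ is locally uniformly bounded on an open set $\Omega\subset M_T$, then $\square u\in L^1(\Omega)\cap L^\infty_{\rm loc}(\Omega)$ and $\square u\in-N_{C(t)}(u)$ a.e. in $\Omega$.*

*Proof* By (3.5), the convergence holds in $\mathcal C([0,T];L^2)$, and $\int F_t(u_n(t))\leqslant c\lambda_n$. The first assertions follow by lower semicontinuity.

Consider a relatively compact open subset of $\Omega$ on which $R_{\lambda_n}\leqslant N$. There $\square u_n\to\square u$ weakly in $L^2$. By (2.2), for each $y\in H$,
$$\langle-\square u_n,y-u_n\rangle\leqslant N\big(d_{C(t)}(y)+\rho^{-1}|y-u_n|^2\big).$$
This inequality passes to the limit. It then holds a.e. for all $y$ in a countable dense set, hence for all $y$. Taking $y\in C(t)$ shows that $-\square u$ is a proximal normal to $C(t)$ at $u$. Integrability on $\Omega$ follows from (3.5). □

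We now show that small oscillation gives pointwise bounds independent of $\lambda$. We use the following consequence of the product rule and Young's inequality, valid for a positive function $h$:
$$\square\frac{|q|^2}h\leqslant\frac{\square|q|^2+2|\nabla q|^2}h-\frac{|q|^2\,\square h}{h^2}.\tag{3.7}$$

**Lemma 3.4** *Under the assumptions of (a), on $M_\theta$ we have $\mathcal GR\leqslant\rho/50$ and $d<\rho/8$, and $u_\lambda$ satisfies (2.4).*

*Proof* Put $p:=\mathcal GR$ and $X(t):=\max_{[0,t]\times M}p$. For fixed $\lambda$ the function $R$ is bounded, so $X$ is continuous, with $X(0)=0$.

The mapping $v:=u-P_ta$ satisfies $|v|\leqslant p$. Hence (P1) and (P2) give $\mathcal G|\nabla v|^2\leqslant\mathcal G(|v|R)\leqslant X^2$. By (3.1) and (2.3),
$$X\leqslant\gamma\theta+K\big([a]_\theta^2+2X^2\big)\leqslant0.0108\,\rho+16X^2/\rho .$$
This excludes the value $X=\rho/50$, so $X<\rho/50$ on $[0,\theta]$. Since $a$ takes values in $C(0)$, we have $d_{C(0)}(P_ta)\leqslant[a]_\theta$. Therefore
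$$d\leqslant[a]_\theta+\gamma\theta+X<\rho/8,$$
and consequently $\delta=d=\lambda R$ and $f''(d)=1$.

Apply (3.7) with $q=\nabla u$ and $h=1+8p/\rho\in[1,2]$. Since $\square h/h\geqslant4R/\rho$, inequality (3.2) gives $\square(|\nabla u|^2/h)\leqslant2\kappa|\nabla u|^2/h$. The gradient bound follows from (P1).

Now (3.1) reads $(\square+1/\lambda)d\leqslant\Theta$, while $\square\Theta\geqslant0$. Applying (P1) to $\exp(t/\lambda)(d-\lambda\Theta)$ gives $d\leqslant\lambda\Theta$, that is, $R\leqslant\Theta$. □

*Proof of (a)* Put $q:=u_\lambda-u_\mu$. By (2.2),
$$\square|q|^2+2|\nabla q|^2\leqslant2(R_\lambda d_\mu+R_\mu d_\lambda)+\frac2\rho(R_\lambda+R_\mu)|q|^2 .$$
Use (3.7) with $h=1+8\,\mathcal G(R_\lambda+R_\mu)/\rho\in[1,2]$. By (P1) and Lemma 3.4,
$$|u_\lambda-u_\mu|^2\leqslant4\,\mathcal G\big(\Theta\min(\rho,\lambda\Theta)+\Theta\min(\rho,\mu\Theta)\big).$$
Since $\Theta\in L^1(M_\theta)$, dominated convergence shows that $(u_\lambda)$ is a Cauchy family in $\mathcal C([0,\theta];L^2)$. If $a$ is Lipschitzian, then $\Theta$ is bounded and we obtain the stated rate.

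The function $\Theta$ is locally bounded for $t>0$, so the limit $u$ is a solution by Lemma 3.3. The bounds of Lemma 3.4 pass to $u$ by weak lower semicontinuity.

Let $u'$ be a solution with $\mathcal G|\square u'|\leqslant\rho/2$. Then $q:=u-u'$ is bounded by (P1). From (P2) and (2.1),
$$|q|^2\leqslant\rho^{-1}\mathcal G\big((|\square u|+|\square u'|)|q|^2\big)\leqslant0.52\,\|q\|_\infty^2 .$$
Hence $q=0$. □

*Proof of (b)* Let $m\leqslant2$. By (2.3) and the heat kernel bound, $[v]_\theta\leqslant c\|\nabla v\|_2$ for $\theta\leqslant1$. By density of smooth mappings, $[v]_\theta\to0$ as $\theta\downarrow0$ for each $v\in W^{1,2}(M;H)$. Let $\theta(v)>0$ be the largest $\theta\leqslant1$ with $\gamma\theta\leqslant\rho/100$ and $[v]_\theta\leqslant\rho/100$.

Starting from $t_0=0$, apply (a) successively on the intervals $[t_k,t_{k+1}]$, where
$$t_{k+1}:=\min\{T,\,t_k+\theta(u(t_k))\}.$$
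By (3.6), the numbers $\exp(-2K\gamma t_k)\mathcal E(u(t_k))$ do not increase, and the energy and $\iint|\partial_tu|^2$ stay bounded. By (2.4), $\iint|\square u|$ stays bounded too.

Suppose that $T$ is not reached in finitely many steps, and let $t_k\uparrow t^*$. Then $u(t_k)$ converges, strongly in $L^2$ and weakly in $W^{1,2}$, to a mapping $v$ with values in $C(t^*)$. Fix a small $\theta$ with $[v]_\theta\leqslant\rho/200$. Since $\theta(u(t_k))\to0$, we have $[u(t_k)-v]_\theta\geqslant\rho/200$ for large $k$. Thus $\frac12\|\nabla(u(t_k)-v)\|_2^2\geqslant\varepsilon_0$, where $\varepsilon_0>0$ depends only on $M$ and $\rho$. By weak convergence,
$$\mathcal E(v)\leqslant\liminf_k\mathcal E(u(t_k))-\varepsilon_0 .$$

If $t^*<T$, we restart from $v$ at time $t^*$. Each restart lowers the nonnegative quantity $\exp(-2K\gamma t)\mathcal E$ by at least $\varepsilon_0\exp(-2K\gamma T)$, so there are only finitely many. We obtain a solution on $[0,T]$. By (2.4), $u(t_k)$ is Lipschitzian for $k\geqslant1$. So $\nabla u$ and $\square u$ are locally bounded away from $0$ and the times $t^*$. □

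For (c) we need the regularity argument of [4, 22]. From now on $m\geqslant3$. Let $Q(z,r)$ denote the open ball for the parabolic distance $\mathrm{dist}_P=\max\{\mathrm{dist}(x,x'),|t-t'|^{1/2}\}$.

**Lemma 3.5** *For each $t_*\in]0,1]$ there are $\varepsilon_*,r_*,\alpha>0$, independent of $\lambda$, with the following property. If $r\leqslant r_*$, $Q(z_0,r)\subset\,]t_*,T[\times M$ and $\iint_{Q(z_0,r)}e\leqslant\varepsilon_*r^m$, then $e\leqslant16(\alpha r)^{-2}$ on $Q(z_0,\alpha r/2)$.*

*Proof* Let $\varrho$ be a smooth function on $M\times M$, positive off the diagonal and equal to $\mathrm{dist}^2$ near it. For $0<\tau\leqslant1$ put
$$\Psi_{x,\tau}:=\tau^{1-m/2}\exp(-\varrho(x,\cdot)/4\tau),\qquad\Phi(t,x,\tau):=\int e(t)\Psi_{x,\tau}.$$
Use this weight in (3.4) with $\tau=t_1-t$. The expansion of $\varrho$ at the diagonal gives
$$-\nabla^2\log\Psi\leqslant\frac{1+c\varrho}{2\tau},\qquad(\partial_t+\Delta)\Psi\leqslant\frac{c\varrho-1}\tau\Psi+c .$$
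Distinguishing the cases $\varrho\leqslant\sqrt\tau$ and $\varrho>\sqrt\tau$, we also have $\varrho\Psi/\tau\leqslant\tau^{-1/2}\Psi+c$. With (3.5) this yields $\frac d{dt}\int e\Psi\leqslant c\tau^{-1/2}\int e\Psi+c$. Hence
$$\Phi(t',x,\tau)\leqslant c\,\Phi(t,x,\tau+t'-t)+c(t'-t)\quad\text{for }t\leqslant t',\ \tau+t'-t\leqslant1.\tag{3.8}$$
Going back a time $t_*/2$, we find a constant $c_*$ such that $\Phi(t,x,\tau)\leqslant c_*$ for $t\geqslant t_*$ and $\tau\leqslant1/2$.

Write $z_0=(t_0,x_0)$. Let $\alpha\leqslant1/2$, $(t',x)\in Q(z_0,\alpha r)$ and $s\leqslant\alpha r$. For $t_0-3\alpha^2r^2<t<t_0-2\alpha^2r^2$, the number $\tau:=s^2+t'-t$ lies in $[\alpha^2r^2,5\alpha^2r^2]$. If $r_*$ is small, then outside $B(x_0,r)$ we have
$$\Psi_{x,\tau}\leqslant c\exp\big(-1/(160\alpha^2)\big)\Psi_{x,2\tau}.$$
Averaging (3.8) over these $t$ gives
$$\Phi(t',x,s^2)\leqslant c\alpha^{-m}\varepsilon_*+cc_*\exp\big(-1/(160\alpha^2)\big)+c\alpha^2 .$$
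So, given $\varepsilon_1>0$, we can choose $\alpha$ and then $\varepsilon_*$ such that $\mathrm{Av}_{Q(z,s)}e\leqslant\varepsilon_1s^{-2}$ whenever $Q(z,s)\subset Q(z_0,\alpha r)$.

We conclude with the argument of Schoen [19]. Put $\ell:=\alpha r-\mathrm{dist}_P(\cdot,z_0)$, and let $z$ maximize $\ell^2e$ over the closure of $Q(z_0,\alpha r)$. Suppose that the maximum exceeds $4$. For $0<\beta<1$, the radius $s:=\beta e(z)^{-1/2}$ is at most $\ell(z)/2$. Thus $e\leqslant4e(z)$ on $Q(z,s)$, and $e(z)\geqslant1$. By (3.3) and the mean value inequality for subsolutions,
$$e(z)\leqslant c\,\mathrm{Av}_{Q(z,s)}e+cs^2e(z)^2\leqslant c(\varepsilon_1\beta^{-2}+\beta^2)e(z).$$
This is false if $\beta$ and then $\varepsilon_1$ are chosen small. Hence $\ell^2e\leqslant4$. □

*Proof of (c)* Passing to a subsequence, we may suppose that $e_{\lambda_n}\,dx\,dt$ converges weakly to a measure $\mu$. Let $\Omega$ be the open set of points having a neighborhood on which $(e_{\lambda_n})$ is uniformly bounded. Put $\Sigma:=M_T\setminus\Omega$.

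Fix $t\in]0,T[$. By Lemma 3.5, $\mu(\overline{Q((t,x),r)})\geqslant\varepsilon_*r^m$ for all $x$ in the slice $\Sigma_t$ and all small $r$. By (3.5), $\mu([t-r^2,t+r^2]\times M)\leqslant cr^2$. So a $3r$-separated subset of $\Sigma_t$ has $O(r^{2-m})$ points, and $\mathcal H^{m-2}(\Sigma_t)<\infty$.

Consider a small cylinder with closure in $\Omega$. For large $n$ we have on it $d<\rho/8$ and, by (3.1), $(\square+1/\lambda_n)d\leqslant c$. Let $h\geqslant0$ be smooth, zero near the center and equal to $\rho$ near the boundary. The maximum principle gives
$$d\leqslant h+\lambda_n(c+\|\square h\|_\infty).$$
Hence $(R_{\lambda_n})$ is locally uniformly bounded in $\Omega$, and Lemma 3.3 applies. Let $\xi\in L^1(M_T;H)$ be equal to $\square u$ on $\Omega$.

It remains to show that $\square u=\xi$ across $\Sigma$. Let $\varphi$ be a test mapping and $\varepsilon>0$. Each $\Sigma_t$ has zero 2-capacity [5, Section 4.7]. So there is a smooth $\eta^t:M\to[0,1]$, equal to $1$ near $\Sigma_t$, with $\|\eta^t\|_{W^{1,2}}\leqslant\varepsilon$. Since $\Sigma$ is closed, the same function serves for nearby times. A partition of unity in time gives a smooth function $\eta$ with values in $[0,1]$, equal to $1$ near $\Sigma\cap\operatorname{supp}\varphi$, such that $\sup_t\|\eta(t)\|_{W^{1,2}}\leqslant\varepsilon$. Then
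$$\iint\langle\partial_tu-\xi,(1-\eta)\varphi\rangle+\langle\nabla u,\nabla((1-\eta)\varphi)\rangle=0 .$$
Letting $\varepsilon\downarrow0$ shows that $u$ solves (E).

Finally, suppose that the sets $C(t)$ are ball-compact, and let $\lambda_n\downarrow0$. For fixed $t$, the mappings $u_{\lambda_n}(t)$ are bounded in $W^{1,2}$, hence in some $L^q$ with $q>2$. Their distance to $C(t)$ tends to $0$ in measure. So $\limsup_n\|u_{\lambda_n}(t)-\Pi u_{\lambda_n}(t)\|_2$ is arbitrarily small for a suitable orthogonal projection $\Pi$ of finite rank. By Rellich's theorem, $(u_{\lambda_n}(t))$ is relatively compact in $L^2$. Ascoli's theorem and (3.5) now give a convergent subsequence. □

## 4 Proof of the Nonexistence Assertion

Let $m\geqslant3$. We identify $H$ with $\mathbb R\times\mathbb R^{m+1}\times L^2(0,1)$ and write its points as $(z,y,w)$. Let $A$ be the operator $(Aw)(\sigma)=\sigma w(\sigma)$ on $L^2(0,1)$. Inequalities between elements of $L^2(0,1)$ are understood for a.e. $\sigma$, and $|w|$ is the norm of $w$ in that space.

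The construction depends on a large number $L\geqslant1$ and a small number $\beta\in]0,1]$, chosen in this order. Constants $c\geqslant1$ depend only on $M$, and constants $c_L\geqslant1$ depend only on $M$ and $L$. It is essential that *neither depends on $\beta$*.

Put $\varepsilon:=1/(200L^2)$ and
$$S:=\Big\{(z,y,w):\ z+\frac\varepsilon2|y|^2+\frac12\langle Aw,w\rangle=0\Big\}.$$
The normal cone at $u=(z,y,w)\in S$ is the line spanned by $\mathbf N(u):=(1,\varepsilon y,Aw)$. For $u,u'\in S$ we have $|\langle\mathbf N(u),u'-u\rangle|\leqslant\frac12|u'-u|^2$, and $|\mathbf N(u)|\geqslant1$. Thus $S$ is 1-prox-regular.

Fix $x_0\in M$, use normal coordinates near $x_0$, and write $|x|=\mathrm{dist}(x,x_0)$. Let $\vartheta$ be a fixed smooth function, equal to $0$ on $[0,1/2]$ and to $\pi/2$ on $[1,\infty[$. For small $r_0>0$, the formula
$$\nu(x):=\Big(\cos\vartheta(|x|/r_0)\,\frac x{|x|},\ \sin\vartheta(|x|/r_0)\Big)$$
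defines a smooth mapping from $M\setminus\{x_0\}$ into the unit sphere of $\mathbb R^{m+1}$, constant for $|x|\geqslant r_0$. It satisfies $|\nabla\nu|\leqslant c/|x|$. Since $m\geqslant3$, it belongs to $W^{1,2}$, with $\|\nabla\nu\|_2^2\leqslant cr_0^{m-2}$. Our datum is
$$a(x):=\Big(-L-\tfrac12\langle Ab,b\rangle,\ \sqrt{2L/\varepsilon}\;\nu(x),\ b\Big),\qquad b(\sigma):=\beta(1-\sigma)^2 .$$
It is admissible and bounded. The choices of $L$ and $\beta$ will not depend on $r_0$, so its energy can be made arbitrarily small.

Put $\bar\nu(t):=P_t\nu$. Since $|\nu(x')-\nu(x)|\leqslant c\,\mathrm{dist}(x,x')/|x|$, we have
$$0\leqslant1-|\bar\nu(t,x)|^2\leqslant c\sqrt t/|x|\qquad(t\leqslant1).\tag{4.1}$$

Suppose that $u=(z,y,w)$ solves (E) on $[0,T]$. By restriction, we may take $T$ as small as we wish. We first reduce the inclusion to linear equations with a common potential.

**Lemma 4.1** *There is $V\in L^1(M_T)$, $V\geqslant0$, such that $\square w=VAw$. The function $p:=\mathcal GV$ satisfies, a.e.,*
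$$p\leqslant2L,\qquad\langle Aw,w\rangle\leqslant4L,\qquad\Big|p+\tfrac12\langle Aw,w\rangle-L(1-|\bar\nu|^2)\Big|\leqslant\frac1{10}.\tag{4.2}$$

*Proof* We have $\square u=V\mathbf N(u)$ with $V=\square z\in L^1$. All first derivatives of $u$ are orthogonal to $\mathbf N(u)$. Apply (P2) with $\varphi=\eta\,\mathbf N(u)/|\mathbf N(u)|$, for scalar test functions $\eta$. This gives
$$V=\frac{\varepsilon|\nabla y|^2+\langle A\nabla w,\nabla w\rangle}{|\mathbf N(u)|^2}\geqslant0 .$$

Put $Y:=\sqrt{\varepsilon/(2L)}\,y$. Since $z=z(0)+p$, the constraint reads
$$p+L|Y|^2+\tfrac12\langle Aw,w\rangle=L+\beta^2/60 .$$
All terms on the left are nonnegative. This gives the first two bounds in (4.2), and $|Y|\leqslant2$. Next, $Y=\bar\nu+\varepsilon\mathcal G(VY)$, so $|Y-\bar\nu|\leqslant4\varepsilon L$. Hence $L\big||Y|^2-|\bar\nu|^2\big|\leqslant12\varepsilon L^2=0.06$, and the last bound follows. □

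The positive operator $Uh:=\mathcal G(Vh)$ has norm at most $2L$ on $L^\infty(M_T)$. For $s\geqslant0$ put
$$h_n:=U^n1,\qquad g_s:=\sum_{n\geqslant0}s^nh_n,\qquad\Gamma(s):=\|g_s\|_\infty\in[1,\infty].$$

We recall Kac's moment formula (see [6]). Let $(X_\tau)$ be the diffusion with generator $\Delta$ started at $x$, and put $I_\tau:=\int_0^\tau V(t-\tau',X_{\tau'})\,d\tau'$. For $h\geqslant0$ and $n\geqslant1$, the Markov property gives
$$U^nh(t,x)=\mathbb E\int_0^th(t-\tau,X_\tau)\frac{I_\tau^{n-1}}{(n-1)!}\,dI_\tau .$$
In particular $g_s=\mathbb E\exp(sI_t)$. The inequalities of Jensen and Cauchy–Schwarz yield, for measurable $E\subset M_T$,
$$g_{1/2}\leqslant g_{3/4}^{2/3},\qquad U^n1_E\leqslant(U1_E)^{1/2}\Big[\tbinom{2n-2}{n-1}h_{2n-1}\Big]^{1/2}\leqslant(4L)^n(U1_E)^{1/2}.\tag{4.3}$$

A priori, $w$ could change sign. The next lemma excludes this, using the continuous spectrum of $A$. Its lower bound on $\Gamma$ is in the spirit of Khas'minskii's lemma [8].

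**Lemma 4.2** *We have $\Gamma(s)<\infty$ for all $s<1$, and $w(t,x)(\sigma)=b(\sigma)g_\sigma(t,x)$ a.e. In particular $w\geqslant b$. Moreover,*
$$\Gamma(s)\leqslant c_L\beta^{-1}(1-s)^{-5/2}\qquad(1/2\leqslant s<1).\tag{4.4}$$

*Proof* Let $r=\lim\|h_n\|_\infty^{1/n}\leqslant2L$ be the spectral radius of $U$, and put $\sigma_*:=\min\{1,1/r\}>0$. Then $\Gamma(s)<\infty$ for $s<\sigma_*$.

Let $J=[\sigma_1,\sigma_2]\subset\,]0,\sigma_*[$. By (4.2), $w1_J$ is a bounded mapping into $L^2(0,1)$. It satisfies $w1_J=b1_J+AU(w1_J)$. After $n$ iterations of this identity, the remainder has norm $O(\sigma_2^n\|h_n\|_\infty)$, which tends to $0$. So $w(\sigma)=b(\sigma)g_\sigma$ for a.e. $\sigma<\sigma_*$. Since $g_\sigma$ is nondecreasing in $\sigma$, (4.2) gives
$$\Gamma(s)^2\int_s^{\sigma_*}\sigma b(\sigma)^2\,d\sigma\leqslant4L\qquad(s<\sigma_*).\tag{4.5}$$

On the other hand, $sUg_s=g_s-1\leqslant(1-1/\Gamma(s))g_s$. Iterating and using $g_s\geqslant1$, we get $sr\leqslant1-1/\Gamma(s)$, that is, $\Gamma(s)\geqslant(1-sr)^{-1}$.

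Suppose that $\sigma_*<1$. Then $\sigma_*=1/r$ and $b(\sigma_*)>0$. As $s\uparrow\sigma_*$, the left side of (4.5) is at least a positive multiple of $(\sigma_*-s)^{-1}$, which is impossible. Hence $\sigma_*=1$, and (4.4) follows from (4.5). □

Put $\hat w:=w1_{[1/2,1]}$, so that $|\hat w|^2\leqslant8L$. By (4.3) and (4.4),
$$|w-\hat w|\leqslant\beta\,\Gamma(1/2)\leqslant c_L\beta^{1/3}.$$
We require $\beta$ to be so small that
$$|w-\hat w|^2\leqslant1/2 .\tag{4.6}$$

For $j\geqslant1$ put $t_j:=4^{-j}T$, $B_j:=B(x_0,\sqrt{t_j})$, and
$$Q_j:=\,]t_j,2t_j[\times B_j,\qquad D_j:=\,]t_j,4t_j[\times B(x_0,\Lambda\sqrt{t_j}),\qquad D:=\bigcup_jD_j .$$
By (4.1) and (4.2), we can choose $\Lambda\geqslant1$, depending only on $M$ and $L$, such that $p\leqslant1/5$ a.e. outside $D$. Applying (P3) to $V1_{M_T\setminus D}$ gives
$$U1\leqslant U1_D+1/5.\tag{4.7}$$

We next show that $w$ has size independent of $\beta$ at every scale near the singular point.

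**Lemma 4.3** *If $L$ is large enough, depending only on $M$, then $\bar w_j:=\mathrm{Av}_{Q_j}\hat w$ satisfies $|\bar w_j|\geqslant1/c_L$ for all $j\geqslant1$. Moreover, there are unit vectors $\ell_j\geqslant0$ in $L^2(0,1)$ such that*
$$1\leqslant c_L\langle\ell_j,w\rangle\quad\text{a.e. on }D_j.\tag{4.8}$$

*Proof* We have $\hat w\geqslant0$ and $\square\hat w=VA\hat w\geqslant\frac12V\hat w$. Duhamel's formula and the lower heat kernel bound give, for $t'\in]t_{j+1},2t_{j+1}[$,
$$\hat w\geqslant c^{-1}\mathrm{Av}_{B_{j+1}}\hat w(t')\quad\text{and}\quad\hat w\geqslant c^{-1}t_{j+1}\mathrm{Av}_{Q_{j+1}}(V\hat w)\quad\text{a.e. on }Q_j.\tag{4.9}$$
The first inequality also holds on $D_j$, with $c_L$ in place of $c$.

Fix a nonzero test function $0\leqslant\eta\leqslant1$ on the product of $]1,2[$ with the unit ball of $\mathbb R^m$. Put $\eta_j(t,x):=\eta(t/t_j,x/\sqrt{t_j})$. As $\tau\downarrow0$, the mappings $\bar\nu(\tau t,\sqrt\tau x)$ converge locally in $\mathcal C^1$, for $t>0$, to the Euclidean heat evolution of $(x/|x|,0)$. This limit is analytic and nonconstant in $x$. So, for small $T$,
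$$t_j\mathrm{Av}_{Q_j}(\eta_j|\nabla\bar\nu|^2)\geqslant1/c\quad\text{for all }j.$$
Test the identity $\square\big(p-L(1-|\bar\nu|^2)\big)=V-2L|\nabla\bar\nu|^2$ with $\eta_j$. Using (4.2), we find
$$t_j\mathrm{Av}_{Q_j}V\geqslant L/c-c\big(1+\mathrm{Av}_{Q_j}\langle Aw,w\rangle\big).\tag{4.10}$$
We distinguish two cases.

*Case 1: $\mathrm{Av}_{Q_{j+1}}\langle Aw,w\rangle\leqslant1$.* By (4.9), $\hat w\geqslant c^{-1}\bar w_{j+2}$ on $Q_{j+1}$. The second inequality in (4.9) and (4.10) then give
$$\bar w_j\geqslant c^{-2}(L/c-2c)\,\bar w_{j+2}.$$
We now fix $L$ so large that this implies $\bar w_j\geqslant2\bar w_{j+2}$.

*Case 2: $\mathrm{Av}_{Q_{j+1}}\langle Aw,w\rangle>1$.* By (4.6), $\mathrm{Av}_{Q_{j+1}}|\hat w|^2\geqslant1/2$. By (P2) and (4.2),
$$2|\nabla\hat w|^2\leqslant\square\big(8Lp-|\hat w|^2\big).$$
Testing with a cutoff function at scale $\sqrt{t_{j+1}}$ gives $t_{j+1}\mathrm{Av}_{Q_{j+1}}|\nabla\hat w|^2\leqslant c_L$.

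For every $\alpha>0$, Ehrling's inequality on $B=B_{j+1}$ reads
$$\mathrm{Av}_B\phi^2\leqslant\alpha\,t_{j+1}\mathrm{Av}_B|\nabla\phi|^2+c(\alpha)(\mathrm{Av}_B|\phi|)^2,$$
with $c(\alpha)$ independent of $j$ by scaling. Apply it to the nonnegative functions $\phi=\hat w(t,\cdot)(\sigma)$, integrate in $\sigma$, and average in $t$. With $\alpha=1/(4c_L)$ we obtain a time $t'\in]t_{j+1},2t_{j+1}[$ such that
$$|\mathrm{Av}_B\hat w(t')|^2\geqslant1/(4c(\alpha)).$$
By (4.9), $|\bar w_j|\geqslant1/c_L$, with a new constant $c_L$.

In both cases $|\bar w_j|\geqslant\min\{2|\bar w_{j+2}|,1/c_L\}$. Since $|\bar w_i|\geqslant|b1_{[1/2,1]}|>0$ for all $i$, iteration gives $|\bar w_j|\geqslant1/c_L$. Finally, the first inequality of (4.9) on $D_j$ gives (4.8) with $\ell_j:=\bar w_{j+1}/|\bar w_{j+1}|$. □

The last lemma uses this lower bound to remove the factor $\beta^{-1}$ from (4.4).

**Lemma 4.4** *If $\beta$ is small enough, depending only on $M$ and $L$, then*
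$$\Gamma(s)\leqslant c_L(1-s)^{-2}\qquad(1/2\leqslant s<1).$$

*Proof* We first note that $U1_{D_j}(t,\cdot)=0$ for $t\leqslant t_j$, and that
$$U1_{D_j}(t,\cdot)\leqslant c_L\,t_j/t\quad\text{for }t>t_j.\tag{4.11}$$
For $t\leqslant8t_j$ this follows from $p\leqslant2L$. For $t>8t_j$, testing $\square p=V$ with a cutoff function gives $\iint_{D_j}V\leqslant c_Lt_j^{m/2}$, and the upper heat kernel bound gives (4.11).

Fix $s\in[1/2,1[$ and split $w=w'+w''$, where $w':=w1_{[0,\sqrt s]}$. By (4.8),
$$1_D\leqslant c_L|w'|+c_L\sum_j\phi_j,\qquad\phi_j:=1_{D_j}\langle\ell_j,w''\rangle .\tag{4.12}$$

We estimate $U^n\phi_j$, for $n\geqslant1$, in two ways. First, $AUw=w-b\leqslant w$ implies $Uw''\leqslant s^{-1/2}w''$. Since $\ell_j\geqslant0$ and $|w''|^2\leqslant8L$, this gives $U^n\phi_j\leqslant c_Ls^{-n/2}$. Second, (4.3) and (4.11) give $U^n\phi_j\leqslant c_L(4L)^n(t_j/t)^{1/2}$. Only the indices with $t_j<t$ contribute. Therefore
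$$\sum_jU^n\phi_j\leqslant c_L\sum_{i\geqslant0}\min\{s^{-n/2},(4L)^n2^{-i}\}\leqslant c_L\,n\,s^{-n/2}.\tag{4.13}$$

For $w'$ we use Lemma 4.2. When $\sigma\leqslant\sqrt s$ we have $\sigma^l\leqslant s^{l/4}\sigma^{l/2}$, so
$$|w'|\leqslant\sum_{l\geqslant0}k_l\,s^{l/4}h_l,\qquad k_l:=|A^{l/2}b|\leqslant5\beta(l+1)^{-5/2}.\tag{4.14}$$

Apply $U^{n-1}$ to (4.7) and use (4.12)–(4.14). For $n\geqslant1$ we obtain
$$h_n\leqslant\tfrac15h_{n-1}+c_L\,n\,s^{-n/2}+c_L\sum_{l\geqslant0}k_l\,s^{l/4}h_{n+l}.$$
Multiply by $s^n$ and sum over $n$, using $s^n\leqslant s^{n/4}$ in the last term. All the series converge by Lemma 4.2, and $\sum_lk_l\leqslant c\beta$. After absorbing the term $\frac15g_s$, we get
$$\Gamma(s)\leqslant c_L(1-s)^{-2}+c_L\beta\,\Gamma(s^{1/4}).$$

Choose $\beta$ with $c_L\beta\leqslant1/64$ in this inequality. Since $1-s^{1/4}\geqslant(1-s)/4$, iterating $N$ times and using (4.4) gives
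$$\Gamma(s)\leqslant c_L(1-s)^{-2}\sum_{i<N}\Big(\frac{16}{64}\Big)^i+c_L\beta^{-1}(1-s)^{-5/2}\Big(\frac{32}{64}\Big)^N .$$
The lemma follows as $N\to\infty$. □

*Proof of (d)* By Lemmas 4.2 and 4.4, for $\sigma\geqslant1/2$,
$$0\leqslant w(t,x)(\sigma)\leqslant\beta(1-\sigma)^2\,\Gamma(\sigma)\leqslant c_L\beta .$$
Hence $|\bar w_j|\leqslant c_L\beta$. For $\beta$ small enough, depending only on $M$ and $L$, this contradicts Lemma 4.3. None of the conditions on $L$ and $\beta$ involves $u$, $T$ or $r_0$. So (E) has no solution on any interval. □

Assertions (b), (c) and (d) together give the stated equivalence, and Theorem 2.1 is proved.
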